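# Beyond Budget Division: Near-Optimal Stream Estimation under Personalized $w$-Event Privacy for Independent Reports

Claude

*Autonomous unpublished manuscript*

## Abstract

Under personalized $w$-event privacy, user $i$ requires pure $\epsilon_i$-differential privacy for any $w_i$ consecutive reports of hers. Du et al. meet these requirements by dividing each budget among the time slots. We determine how far this approach can be improved on streams generated like their synthetic benchmarks. In this model, $n$ users draw reports from $d$ values, independently across users and slots, following an unknown trend that may change arbitrarily. Privacy must hold on every stream, and budgets are at most 1.

Suppose all users require $(w,\epsilon)$ and $n\ge(dw/\epsilon)^3$. Then the best squared error per slot under budget division is $\Theta(dw^2/\epsilon^2)$, whereas the best real-time mechanism has error $\Theta(dw\min\{w,\log n\}/\epsilon^2)$. For arbitrary requirements, let $H_1$ and $H_2$ be the h-indices of the numbers $dw_i/\epsilon_i^2$ and $dw_i^2/\epsilon_i^2$. The best error under budget division is $\Theta(H_2)$ when $n\ge2H_2$. The true optimum is $\Omega(H_1)$, and it is $O(H_1\log^2n)$ when $n\ge CH_1\log^2n$. Our mechanism takes exponential time, so it establishes what is attainable and is not a practical method.

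## 1 Introduction

A platform that publishes a histogram of its users' reports at every time slot reveals more about each user as time passes. $w$-event privacy [1] limits the leakage in every window of $w$ slots. Du et al. [2] let each user choose her own window $w_i$ and budget $\epsilon_i$. Their methods, PBD and PBA, charge user $i$ an amount $\epsilon_{i,t}$ in slot $t$ and keep every window sum at most $\epsilon_i$. We call this approach *budget division*.

Budget division adds noise of order $w/\epsilon$ to a rapidly changing count. On worst-case streams a packing argument shows that this is necessary [3]. However, the synthetic streams of [2] have more structure: each report is drawn at random from a common trend.

Personalization also affects the privacy definition itself. A requirement belongs to a user, so the changes that must be hidden all lie in *one row* of the stream. We show that these two facts together reduce the noise from $w/\epsilon$ to about $\sqrt w/\epsilon$, with pure privacy and no delay.

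**Example 1.** Let $d=2$, and take two classes of $8W^3$ users each. Class A requires $(W,1)$ and class B requires $(1,W^{-3/4})$. Under budget division, class A is the stricter one, and the best squared error is $\Theta(W^2)$. For an optimal mechanism, class A costs only $\Theta(W\log W)$. Class B becomes the stricter one, and the error is $\Theta(W^{3/2})$.

There are two challenges. *How can one obtain square-root composition with pure privacy when future reports are unknown?* Offline methods normalize a distribution over a whole window, which is impossible in real time. We construct a likelihood with low sensitivity to each user whose mass can only decrease from step to step. We then show that the missing mass can be published privately as a halt.

*Is the resulting factor $\log n$ necessary?* It is. A large population can conceal a few users whose reports lean in a common direction, and a packing argument applies to those users.

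Our contributions are as follows. All error bounds concern independent reports and budgets at most 1.

- We define the optimal errors $R^*$ of real-time mechanisms and $R^{\rm bd}$ of budget division in Section 3.
- We propose the Stopped Score Mechanism and analyze its privacy and utility in Section 4.
- We prove lower bounds in Section 5. They hold even for offline mechanisms that know the trend.

**Table 1: Optimal squared error per slot.**

| Requirements | Budget division | All real-time mechanisms |
|---|---|---|
| Common $(w,\epsilon)$, with $n\ge(dw/\epsilon)^3$ | $\Theta(dw^2/\epsilon^2)$ | $\Theta(dw\min\{w,\log n\}/\epsilon^2)$ |
| $O(1)$ classes, of sizes $n_g\ge(dw_g/\epsilon_g)^3$ | $\Theta(\max_g dw_g^2/\epsilon_g^2)$ | $\Theta(\max_g dw_g\min\{w_g,\log n_g\}/\epsilon_g^2)$ |
| Arbitrary | $\Theta(H_2)$ if $n\ge2H_2$ | $\Omega(H_1)$, and $O(H_1\log^2n)$ if $n\ge CH_1\log^2n$ |

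## 2 Related Work

### 2.1 Stream Estimation under $w$-Event Privacy

Kellaris et al. introduce $w$-event privacy and the budget-division methods BD and BA [1]. Li et al. use a sparse vector technique to choose publication times [4]. Du et al. personalize BD and BA [2], and later allow requirements to vary over time [5]. Our lower bounds cover every budget-division method with fixed requirements. Under a common requirement, they also cover every method that reads only the histograms, however it accounts for privacy.

### 2.2 Non-Uniform Differential Privacy

Jorgensen et al. introduce personalized budgets, with threshold and sampling mechanisms [6]. Chaudhuri and Courtade study minimax rates for a single personalized histogram [7]. Cyffers and Ziani compare thresholding with optimal weighting [8]. These works have no windows. We borrow thresholding to remove the strictest users.

### 2.3 Pure Privacy beyond Basic Composition

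**Offline estimation.** A square-root gain is known when all coordinates of a product distribution are available at once [9, 10, 11]. A mechanism that is private on typical inputs can also be extended to all inputs [12]. These constructions need the whole window before publishing. Online release can be much harder than offline release [13], and we know of no earlier real-time mechanism with the rates in Table 1.

**Query release.** Fitzsimons [14] and Zou [15] avoid step-by-step composition in pure query release. Guarantees for arbitrary databases remain subject to the packing bound [3].

**Borrowed ideas.** Our scores are the correlation statistics of tracing attacks [16], which also underlie Theorem 5.1. Stopping users separately resembles individual privacy filters [17]. Repeated recentering comes from CoinPress [18], and halving budgets comes from BD [1]. Theorem 5.2 combines packing with a coupling, as in [19].

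## 3 Problem Settings

### 3.1 Data Stream

At slot $t$, user $i\in[n]$ reports a standard basis vector $x_{it}\in\{\mathbf e_1,\dots,\mathbf e_d\}$, where $d\ge2$. The true histogram is $c_t=\sum_ix_{it}$. A *real-time* mechanism publishes $r_t\in\mathbb R^d$ before it sees slot $t+1$.

We write $\Delta_d$ for the probability simplex and $\|\cdot\|$ for the Euclidean norm. The letter $C$ and all constants hidden in asymptotic notation are absolute.

**Definition 1 (Independent Reports).** A *trend* is any sequence $p_1,p_2,\ldots\in\Delta_d$. It generates the stream in which all $x_{it}$ are independent and $\mathbb E x_{it}=p_t$.

The TLNS, Sin and Log benchmarks of [2] correspond to $d=2$ and particular trends.

### 3.2 Personalized $w$-Event Privacy

The requirements $(w_i,\epsilon_i)$ are public, and $0<\epsilon_i\le1$.

**Definition 2 (EPDP [2]).** A mechanism $M$ satisfies $(\boldsymbol w,\boldsymbol\epsilon)$-EPDP if
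$$\Pr[M(x)\in O]\le e^{\epsilon_i}\Pr[M(x')\in O]$$
for every user $i$, every event $O$, and all stream prefixes $x,x'$ that differ only in reports of user $i$ within $w_i$ consecutive slots.

The definition printed in [2] does not name the changed row. Its privacy proof charges every change to user $i$, and it is stated to reduce to personalized DP when $w_i=1$. Both require the reading above.

For a common requirement $(w,\epsilon)$, one may instead let a different user's report change in each slot of the window. We call this stronger notion *unlinked privacy*. An EPDP mechanism that reads only the histograms satisfies it, because the reports in each slot can be permuted to put all changes in one row.

We use replacement of reports throughout. A replacement is a removal followed by an insertion, so under that convention our lower bounds change only by constants.

**Definition 3 (Budget Division).** A mechanism uses budget division if, for every horizon, its output is a function of a transcript $\Pi$ with densities $f_x(\Pi)$, and there are charges $\epsilon_{i,t}(\Pi)\ge0$ such that:

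1. changing the single report $x_{it}$ changes $f_x(\Pi)$ by a factor of at most $e^{\epsilon_{i,t}(\Pi)}$;
2. the charges of user $i$ in any $w_i$ consecutive slots sum to at most $\epsilon_i$.

Such a mechanism satisfies EPDP. Condition 2 is the constraint of the problem PWEPP-IDS in [2]. The definition allows adaptive charges and arbitrary post-processing. For PBD and PBA, the transcript consists of the noisy dissimilarities and the publications.

### 3.3 Definition of the Optimal Error

**Definition 4.** The error of a mechanism is
$$\sup_{\text{trends}}\ \limsup_{T\to\infty}\ \frac1T\sum_{t\le T}\mathbb E\|r_t-c_t\|^2 .$$
Let $R^*$ be its infimum over real-time EPDP mechanisms. Let $R^{\rm bd}$ be its infimum over those that use budget division.

The *h-index* of a list is the largest integer $H$ such that at least $H$ entries are at least $H$. We let $H_1$ be the h-index of $(dw_i/\epsilon_i^2)_i$ and $H_2$ that of $(dw_i^2/\epsilon_i^2)_i$. Both are at least 1.

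## 4 Stopped Score Mechanism

We first treat one block of slots for one group of users, and then combine blocks and groups. Throughout, $n\ge4$ and $L=\lceil\log_2n\rceil$.

### 4.1 Stopped Scores

Our noise has the hyperbolic secant density $1/(\pi\cosh\xi)$, with mean 0 and variance $\pi^2/4$. For uniform $v\in\{\pm1\}^N$,
$$\prod_{s\le N}\cosh\xi_s=\mathbb E_v\,e^{-\langle v,\xi\rangle}.$$
Thus the likelihood of $N$ noisy sums is the reciprocal of an average over sign vectors. Each user enters this average only through her correlation with $v$. We stop that correlation when it becomes large.

Fix a group $G$ of $\nu\le n$ users, a block of $w$ slots, and $\alpha\in(0,1/10]$. Set
$$b=\frac{\alpha}{20\sqrt{w\ln n}},\qquad b_j=2^{j-L}b,\qquad \gamma=\frac{6b^2}{\alpha^2},\qquad N=wdL .$$
The block has $N$ *steps* $s=(t,j,k)\in[w]\times[L]\times[d]$, numbered in lexicographic order. Step $s$ produces a real number $z_s$.

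Round $j$ of slot $t$ uses a *center* $q_{t,j-1}\in\Delta_d$, which is a function of the earlier $z$'s alone. The contribution of user $i$ to step $s$ is
$$y_{is}=b_j\bigl(x_{it}(k)-q_{t,j-1}(k)\bigr).$$

For $v\in\{\pm1\}^N$, her *score* is $S_{is}(v)=\sum_{u\le s}v_uy_{iu}$. Let $a_{is}(v)=1$ if $|S_{iu}(v)|\le\alpha$ for all $u<s$, and let $a_{is}(v)=0$ otherwise. Her *stopped score* is $\hat S_{is}(v)=\sum_{u\le s}a_{iu}(v)v_uy_{iu}$. Since $|y_{is}|\le b\le\alpha$,
$$|\hat S_{is}(v)|\le2\alpha. \tag{1}$$

With sums over $i\in G$, define
$$U_s(v)=\exp\Bigl(\sum_i\hat S_{is}(v)-\sum_{u\le s}v_uz_u\Bigr),\qquad Z_s=\mathbb E_vU_s(v),\qquad m_s(v)=\sum_ia_{is}(v)y_{is}.$$
Let $\mu_s$ be the distribution on sign vectors proportional to $U_{s-1}$, and put
$$A_s=\mathbb E_{\mu_s}e^{m_s},\qquad B_s=\mathbb E_{\mu_s}e^{-m_s},\qquad h_s=1-(A_sB_s)^{-1/2}.$$
By Cauchy–Schwarz, $A_sB_s\ge1$, so $h_s\in[0,1)$. These three numbers depend only on $z_1,\dots,z_{s-1}$ and the reports up to slot $t$.

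### 4.2 Block, Group and Population Release

> **Algorithm 1: Block Release, BR$(G,w,\alpha)$.** For $t=1,\dots,w$:
>
> 1. Halt with probability $\gamma$. Otherwise set $q_{t,0}=\mathbf 1/d$.
> 2. For $j=1,\dots,L$:
>    - For $k=1,\dots,d$, let $s=(t,j,k)$. Halt with probability $h_s$. Otherwise let $z_s$ be $\frac12\ln(A_s/B_s)$ plus fresh noise.
>    - Set $\tilde q_{t,j}=q_{t,j-1}+z_{t,j,\cdot}/(\nu b_j)$. Let $q_{t,j}$ be an $\ell_1$-nearest point of $\Delta_d$, chosen by a fixed measurable rule.
> 3. Publish the $z$'s of slot $t$. The estimate is $\nu\tilde q_{t,L}$.
>
> A halt ends the run. It reveals $t$ and nothing else about slot $t$.

The halts in line 1 are independent of the data. They mask the halts in line 2. Backup copies supply an estimate after a halt.

> **Algorithm 2: Group Release, GR$(G,w,\epsilon)$.**
>
> 1. Cut time into blocks of $w$ slots.
> 2. In each block, run independent copies BR$(G,w,\alpha_\ell)$ for $\ell\in[L]$, where $\alpha_\ell=\frac{\epsilon}{92}\max\{2^{-\ell},1/L\}$.
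> 3. In each slot, output the estimate of the first copy that has not halted, or 0 if all have halted.

Call a group *large* if $\nu\ge12000\,dwL^2/\epsilon$.

> **Algorithm 3: Stopped Score Mechanism (SSM).**
>
> 1. Discard the users with $dw_i/\epsilon_i^2\ge H_1+1$.
> 2. Group the others by $W=2^{\lceil\log_2w_i\rceil}$. Give group $G_W$ the window $W$ and the budget $\epsilon_W=\sqrt{dW/(4H_1)}$.
> 3. Discard the groups that are not large. Run GR$(G_W,W,\epsilon_W)$ on each remaining group.
> 4. Let $\kappa$ be the number of discarded users. Multiply the sum of the estimates by $n/(n-\kappa)$, and publish its Euclidean projection onto $n\Delta_d$. If $\kappa=n$, publish $n\mathbf 1/d$.

### 4.3 Analyses

**Time Cost Analysis.** Enumerating the sign vectors takes $2^{O(dw\log n)}$ real arithmetic operations per block. We have not optimized the running time or the constants.

**Privacy Analysis.** This part makes no assumption on the stream.

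**Lemma 4.1.** *Run BR without the halts of line 1. The sub-probability density of completing $s$ steps with values $z_1,\dots,z_s$ is $F_s=\pi^{-s}/Z_s$.*

*Proof.* We have $U_s=U_{s-1}e^{v_s(m_s-z_s)}$, and neither $U_{s-1}$ nor $m_s$ depends on $v_s$. Hence
$$\frac{Z_s}{Z_{s-1}}=\mathbb E_{\mu_s}\cosh(m_s-z_s)=\frac{A_se^{-z_s}+B_se^{z_s}}2=\sqrt{A_sB_s}\,\cosh\Bigl(z_s-\tfrac12\ln\tfrac{A_s}{B_s}\Bigr).$$
So the conditional density of surviving step $s$ and producing $z_s$ is $Z_{s-1}/(\pi Z_s)$. The product telescopes, and $Z_0=1$. ∎

**Lemma 4.2.** *BR is $23\alpha$-differentially private with respect to replacing all reports of one user in the block.*

*Proof.* Let primes denote quantities after the reports of user $i$ are replaced. Fix the values $z$. This fixes the centers, and so the stopped scores of all other users are unchanged. By (1), $U'_s/U_s\in[e^{-4\alpha},e^{4\alpha}]$. Therefore
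$$F'_s\le e^{4\alpha}F_s,\qquad \mu'_s\le e^{8\alpha}\mu_s. \tag{2}$$
A run without a halt has density $(1-\gamma)^wF_N$, so (2) settles that case. It remains to treat halts.

**(1) One step.** Let $\phi(u)=\cosh u-1$. For independent $v,\tilde v\sim\mu_s$,
$$D_s:=A_sB_s-1=\mathbb E\,\phi\bigl(m_s(v)-m_s(\tilde v)\bigr).$$
The replacement changes the argument of $\phi$ by at most $\eta_s:=|y_{is}|+|y'_{is}|\le\alpha$.

Let $|\delta|\le\eta\le\alpha$. Using $|\sinh u|\le\phi(u)+\sqrt{2\phi(u)}$ and then the AM–GM inequality,
$$\begin{aligned}
\phi(u+\delta)&=\phi(u)\cosh\delta+\phi(\delta)+\sinh u\sinh\delta\\
&\le(e^\eta+\alpha)\phi(u)+\phi(\eta)+\frac{\sinh^2\eta}{2\alpha}\ \le\ e^{2\alpha}\phi(u)+\frac{\eta^2}{\alpha}.
\end{aligned}$$
With (2), this gives $D'_s\le e^{18\alpha}(D_s+\eta_s^2/\alpha)$. The function $D\mapsto1-(1+D)^{-1/2}$ is increasing and concave, vanishes at 0, and has slope at most $1/2$. Hence
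$$h'_s\le e^{18\alpha}\bigl(h_s+\eta_s^2/(2\alpha)\bigr). \tag{3}$$

**(2) One slot.** Since $\|x_{it}-q\|^2\le2$ for $q\in\Delta_d$, every choice of $z$ satisfies
$$\sum_{s\text{ in slot }t}\frac{\eta_s^2}{2\alpha}\le\frac4\alpha\sum_jb_j^2\le\frac{6b^2}\alpha=\alpha\gamma. \tag{4}$$
Let $s_0=(t-1)dL$. The density of publishing $z_1,\dots,z_{s_0}$ and then halting in slot $t$ is
$$(1-\gamma)^{t-1}\bigl(\gamma F_{s_0}+(1-\gamma)\Psi\bigr),\qquad \Psi=\sum_{s\text{ in slot }t}\int F_{s-1}h_s\,dz_{s_0+1}\cdots dz_{s-1}.$$
Replace $h_s$ by $\eta_s^2/(2\alpha)$ in $\Psi$. The result is $F_{s_0}$ times the conditional expectation of the sum of $\eta_s^2/(2\alpha)$ over the steps reached in slot $t$. By (4), it is at most $\alpha\gamma F_{s_0}$.

Thus (2) and (3) give $\Psi'\le e^{22\alpha}(\Psi+\alpha\gamma F_{s_0})$. The halting density therefore grows by a factor of at most $e^{22\alpha}(1+\alpha)\le e^{23\alpha}$. ∎

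**Theorem 4.1.** *GR$(G,w,\epsilon)$ meets the requirement $(w,\epsilon)$ for every member of $G$. SSM satisfies $(\boldsymbol w,\boldsymbol\epsilon)$-EPDP.*

*Proof.* The copies in one block cost $\sum_\ell23\alpha_\ell\le\epsilon/2$. An unfinished block is a marginal of a finished one, and a window meets at most two blocks. This proves the first claim.

A user $i\in G_W$ has $w_i\le W<2w_i$ and $dw_i/\epsilon_i^2<2H_1$. Hence $\epsilon_W<\epsilon_i$. She belongs to only one group, and the last line of SSM is post-processing. ∎

**Utility Analysis.** From now on the stream follows Definition 1. In the next two lemmas, $c_t$ is the histogram of $G$.

The *ideal run* never halts and sets $z_s=\sum_iy_{is}+\xi_s$, where the noises $\xi_s$ are independent of each other and of the data. It updates the centers as BR does, so
$$\tilde q_{t,j}=c_t/\nu+\xi_{t,j,\cdot}/(\nu b_j). \tag{5}$$

**Lemma 4.3.** *Suppose $\nu\ge128N/\alpha$. Then BR without the halts of line 1 can be coupled with the ideal run on the same data so that they differ with probability at most $n^{-4}$.*

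*Proof.* Given the data, the ideal run has density $F^\circ=\prod_s(\pi\cosh\xi_s)^{-1}$. Put $\rho=F^\circ/F_N$. A maximal coupling fails with probability
$$\mathbb E(1-1/\rho)_+\le\mathbb E\min\{1,(\rho-1)_+\},$$
where the expectation is over the data and the ideal run.

In that run, $\langle v,z\rangle=\sum_iS_{iN}(v)+\langle v,\xi\rangle$. So Lemma 4.1 gives
$$\rho=\mathbb E_{v\sim\mu^\xi}\exp\Bigl(\sum_i\bigl(\hat S_{iN}(v)-S_{iN}(v)\bigr)\Bigr),\qquad \mu^\xi(v)\propto e^{-\langle v,\xi\rangle}. \tag{6}$$
The distribution $\mu^\xi$ is independent of the data.

**(1) The centers are accurate.** Let $\Gamma=\sum_{t,j}b_j\|q_{t,j-1}-p_t\|_1$. We have $\|q_{t,j}-p_t\|_1\le2\|\tilde q_{t,j}-p_t\|_1$ and $b_1\le1/n$. By (5),
$$\Gamma\le\frac{2w}n+4b\sum_t\|c_t/\nu-p_t\|_1+\frac{4\|\xi\|_1}\nu .$$

Since $\mathbb Ee^{|\xi_s|/2}\le8/\pi<e$, Markov's inequality gives $\Pr[\|\xi\|_1>12N]\le e^{-5N}\le n^{-5}$.

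The variable $\|c_t/\nu-p_t\|_1$ has mean at most $\sqrt{d/\nu}$, and one report changes it by at most $2/\nu$. By McDiarmid's inequality, it exceeds $4\sqrt{d\ln n/\nu}$ with probability at most $n^{-6}$.

As $w\le n$, outside an event of probability $2n^{-5}$ we obtain
$$\Gamma\le50N/\nu+0.8\,\alpha\sqrt{wd/\nu}\le\alpha/2. \tag{7}$$

**(2) Scores are rarely stopped.** Let $X_i(v)$ be the value of $\max_s|S_{is}(v)|$ when every center in slot $t$ is replaced by $p_t$. It depends only on $v$ and the reports of user $i$. The actual scores satisfy $|S_{is}(v)|\le X_i(v)+\Gamma$.

Assume (7). If $X_i\le\alpha/2$, user $i$ is never stopped. Otherwise $|\hat S_{iN}-S_{iN}|\le2(X_i+\alpha/2)\le4X_i$. By (6),
$$\rho\le\mathbb E_{v\sim\mu^\xi}Y(v),\qquad Y(v)=\prod_i\exp\bigl(4X_i(v)\,\mathbf 1[X_i(v)>\alpha/2]\bigr)\ge1 .$$

Fix $v$. Each partial sum in the definition of $X_i$ consists of at most $w$ independent centered terms, one per slot. Each term has range at most $4b$. Hoeffding's inequality and a union bound give, for $l\ge1$,
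$$\Pr[X_i>l\alpha/2]\le2N\exp\Bigl(-\frac{l^2\alpha^2}{32b^2w}\Bigr)\le n^{1-12.5l^2}.$$
So each factor of $Y(v)$ has mean at most
$$1+\sum_{l\ge1}e^{2(l+1)\alpha}n^{1-12.5l^2}\le1+n^{-10}.$$
The users are independent, so $\mathbb EY(v)\le1+2n^{-9}$ for every $v$. Because $\mu^\xi$ is independent of the data, the same bound holds after averaging over $v\sim\mu^\xi$.

The coupling thus fails with probability at most $2n^{-5}+2n^{-9}\le n^{-4}$. ∎

**Lemma 4.4.** *Let $G$ be large and fix a slot $t$. Under a suitable coupling, GR outputs $c_t+\zeta$ except with probability $2n^{-3}$. Here $\zeta$ is centered, is independent of the data, and satisfies $\mathbb E\|\zeta\|^2\le Cdw\ln n/\epsilon^2$.*

*Proof.* Since $\alpha_\ell\ge\epsilon/(92L)$, Lemma 4.3 applies to every copy. Choose the couplings independently given the data.

The coins of line 1 are independent of everything else, and they halt a given copy with probability at most $w\gamma\le1/8$. Let $\ell$ be the first copy that they have not halted by slot $t$. Let $\zeta$ be that copy's ideal error $\xi_{t,L,\cdot}/b$, or 0 if there is no such copy.

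The exceptional probability is at most $Ln^{-4}+8^{-L}\le2n^{-3}$. Finally, $\alpha_\ell\ge2^{-\ell}\epsilon/92$ gives
$$\mathbb E\|\zeta\|^2\le\sum_\ell8^{1-\ell}\cdot\frac{d\pi^2}4\cdot\frac{400\,w\ln n}{\alpha_\ell^2}\le\frac{Cdw\ln n}{\epsilon^2}.\qquad∎$$

We also need the cost of discarding users. Suppose $\kappa\le n/2$ users are discarded, and $c'_t$ is the histogram of the rest. Then $\frac n{n-\kappa}c'_t-c_t$ is a combination of i.i.d. reports whose coefficients sum to zero. Hence
$$\mathbb E\Bigl\|\frac n{n-\kappa}c'_t-c_t\Bigr\|^2\le\kappa+\frac{\kappa^2}{n-\kappa}\le2\kappa. \tag{8}$$

**Theorem 4.2.** *For independent reports, the following bounds are attained at every slot and for every trend.*

1. *If $n\ge CH_1\log^2n$ for a sufficiently large $C$, then $R^*=O(H_1\log^2n)$.*
2. *Suppose the users form $J$ classes, where class $g$ requires $(w_g,\epsilon_g)$ and has $n_g\ge(dw_g/\epsilon_g)^3$ members. Then $R^*=O\bigl(J^2\max_gdw_g\min\{w_g,\ln n_g\}/\epsilon_g^2\bigr)$.*
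3. *If $n\ge2H_2$, then $R^{\rm bd}=O(H_2)$.*

*Proof.* (1) We use SSM. Its first line discards at most $H_1$ users. A group that is not large has fewer than $12000\,dWL^2/\epsilon_W=48000H_1L^2\epsilon_W$ members. Over nonempty groups, the $\epsilon_W$ are distinct terms of a geometric sequence with ratio $\sqrt2$, all below 1. Thus $\kappa=O(H_1L^2)$, and $\kappa\le n/2$ by assumption.

There are $O(L)$ groups. Their noises in Lemma 4.4 are independent and centered, and each has second moment $O(H_1L)$. With (8), this gives error $O(H_1L^2)$ outside the exceptional events.

Projection does not increase the error, and it bounds the error by $2n^2$. The exceptional events have total probability $O(Ln^{-3})$, so they contribute $O(1)$.

(2) Treat each class as a population of its own, with $n=n_g$. Laplace noise of scale $2w_g/\epsilon_g$ gives error $8dw_g^2/\epsilon_g^2$.

If $n_g$ exceeds an absolute constant, the class is large. Then GR followed by projection gives error $O(dw_g\ln n_g/\epsilon_g^2)$. Otherwise $w_g=O(1)$, and the Laplace bound suffices. Use the better method for each class, add the estimates, and apply the triangle inequality in $L^2$.

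(3) Discard the at most $H_2$ users with $dw_i^2/\epsilon_i^2\ge H_2+1$. Every other user can pay $\sqrt{d/(H_2+1)}$ in each slot. The Laplace mechanism at this budget has error $8(H_2+1)$. Rescale and apply (8). ∎

## 5 Lower Bounds

Throughout this section, the trend is $p_t=\mathbf 1/d$ and the horizon $T$ is a multiple of every $w_i$. The mechanism may see all $T$ slots before it publishes. Let
$$R=\frac1T\sum_{t\le T}\mathbb E\|r_t-c_t\|^2,$$
which we may assume to be finite.

### 5.1 Arbitrary Requirements

Put $\bar x_{it}=x_{it}-\mathbf 1/d$ and $g_{it}=c_t-r_t-\bar x_{it}$. Then $\|\bar x_{it}\|^2=1-1/d\in[1/2,1]$. The vector $g_{it}$ is determined by the output and the other users' reports.

**Lemma 5.1.** *Fix a user $i$ and a set $B$ of slots. Let $\mathcal F$ consist of the output (or transcript) and all reports except $(x_{it})_{t\in B}$. Suppose that, given $\mathcal F$, these reports have density in $[e^{-\eta},e^\eta]$ relative to their prior, where $\eta\le1$ may depend on $\mathcal F$. Then*
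$$\Bigl|\mathbb E\Bigl[\sum_{t\in B}\langle g_{it},\bar x_{it}\rangle\Bigm|\mathcal F\Bigr]\Bigr|\le2\eta\Bigl(\frac1d\sum_{t\in B}\|g_{it}\|^2\Bigr)^{1/2}.$$

*Proof.* The vectors $g_{it}$ are fixed by $\mathcal F$. Under the prior, the sum has mean zero and variance at most $\sum_{t\in B}\|g_{it}\|^2/d$. The density differs from 1 by at most $2\eta$. Apply Cauchy–Schwarz. ∎

**Theorem 5.1.** *Every EPDP mechanism has $R\ge H_1/18^2$. Every budget-division mechanism has $R\ge H_2/68^2$.*

*Proof.* Given the output and all other reports, $x_{it}$ has density at least $1/e$ relative to its prior. Hence $R\ge1/(2e)$, and so $\sqrt R+1\le4\sqrt R$.

From now on, expectations include a uniformly random $t\in[T]$. Let $I$ be a set of $H$ users and $E$ any event. Expand $\langle c_t-r_t,\sum_{i\in I}\bar x_{it}\rangle$ on $E$, and use Cauchy–Schwarz with $\mathbb E\|\sum_{i\in I}\bar x_{it}\|^2\le H$. This gives
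$$\frac H2\Pr[E]\le\sqrt{RH}+\sum_{i\in I}\bigl|\mathbb E\,\mathbf 1_E\langle g_{it},\bar x_{it}\rangle\bigr|. \tag{9}$$

**(1) EPDP.** Take $H=H_1$ users with $dw_i/\epsilon_i^2\ge H$, and let $E$ be the sure event. For user $i$, cut $[T]$ into blocks of $w_i$ slots. By Bayes' rule, Lemma 5.1 applies to each block with $\eta=\epsilon_i$. Averaging over blocks with Cauchy–Schwarz,
$$|\mathbb E\langle g_{it},\bar x_{it}\rangle|\le\frac{2\epsilon_i}{\sqrt{dw_i}}(\sqrt R+1)\le8\sqrt{R/H}.$$
Then (9) gives $H/2\le9\sqrt{RH}$.

**(2) Budget division.** Take $H=H_2$ users with $\epsilon_i/w_i\le\sqrt{d/H}$. For every transcript, the time average of $\sum_{i\in I}\epsilon_{i,t}$ is at most $\sqrt{dH}$. So the event
$$E=\Bigl\{\sum_{i\in I}\epsilon_{i,t}\le2\sqrt{dH}\Bigr\}$$
has probability at least $1/2$. It is determined by $t$ and $\Pi$.

Apply Lemma 5.1 to the single slot $t$ with $\eta=\epsilon_{i,t}(\Pi)$. Since $\|g_{it}\|\le\|c_t-r_t\|+1$, the sum in (9) is at most
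$$\frac2{\sqrt d}\,\mathbb E\Bigl[\mathbf 1_E\,(\|c_t-r_t\|+1)\sum_{i\in I}\epsilon_{i,t}\Bigr]\le16\sqrt{RH}.$$
Thus $H/4\le17\sqrt{RH}$. ∎

### 5.2 Large Classes

The next theorem shows that the logarithm in Lemma 4.4 is necessary. It also shows that the gain is lost if a user's reports are not linked across slots.

**Theorem 5.2.** *Suppose $\nu\ge(dw/\epsilon)^3$ users require $(w,\epsilon)$.*

1. *Every EPDP mechanism has $R=\Omega(dw\min\{w,\ln\nu\}/\epsilon^2)$.*
2. *Every EPDP mechanism that gives these users unlinked privacy has $R=\Omega(dw^2/\epsilon^2)$.*

*Proof.* Let $\lambda=\min\{w,\frac14\ln\nu\}$ in case 1, and $\lambda=w$ in case 2. We show that $R=\Omega(dw\lambda/\epsilon^2)$. Since $H_1\ge\lfloor dw/\epsilon^2\rfloor$, Theorem 5.1 handles bounded $\lambda$. So assume that $\lambda$, and hence $w$, exceeds a large absolute constant.

Choose a block of $w$ slots whose total expected squared error is at most $wR$. Treat the reports outside the block and those of other users as internal randomness, and subtract the other users' counts. This gives a mechanism $M$ on $\nu\times w$ arrays with the same privacy guarantee. For a uniform array $x$, it satisfies $\mathbb E\|M(x)-c(x)\|^2\le wR$, where $c(x)$ lists the $w$ histograms.

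**(1) Planting.** Put
$$d'=\lfloor d/2\rfloor\ge d/3,\qquad \beta=\sqrt{\lambda/w},\qquad K=\frac{dw}{480\epsilon}.$$
For $\theta\in\{\pm1\}^{w\times d'}$, let
$$\psi_t(\theta)=\sum_{k\le d'}\theta_{tk}(\mathbf e_{2k-1}-\mathbf e_{2k}),\qquad p_t^\theta=\frac{\mathbf 1+\beta\psi_t(\theta)}d .$$
Obtain $x^\theta$ from $x$ by redrawing some reports from the trend $p^\theta$. In case 1, redraw each *row* independently with probability $K/\nu$. In case 2, do so for each *entry*.

The $\chi^2$-divergence of $p_t^\theta$ from the uniform distribution is at most $\beta^2$. Therefore the divergence of the law of $x^\theta$ from that of $x$ satisfies
$$1+\chi^2\le\begin{cases}(1+K^2e^\lambda/\nu^2)^\nu\le\exp(K^2\nu^{-3/4})&\text{in case 1},\\[2pt](1+K^2/\nu^2)^{\nu w}\le\exp(K^2w/\nu)&\text{in case 2}.\end{cases}$$
Both bounds are at most 2. By Cauchy–Schwarz, an event about the input and output that has probability $P$ under $x$ has probability at most $\sqrt{2P}$ under $x^\theta$.

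**(2) The mechanism must follow the planted shift.** The difference $c(x^\theta)-c(x)$ has mean $\sigma\psi(\theta)$, where $\sigma=K\beta/d$. Its total variance is at most $2Kw$. Each of the following events has probability at least $0.9$:

- $\|M(x^\theta)-c(x^\theta)\|^2\le200wR$, by Markov's inequality and step (1).
- $\|c(x^\theta)-c(x)-\sigma\psi(\theta)\|^2\le20Kw$, by Chebyshev's inequality.
- The arrays $x$ and $x^\theta$ are joined by at most $10K$ neighbor steps. In case 1 this is Markov's inequality. In case 2 it suffices that every slot has at most $10K$ redrawn entries. By a Chernoff bound, this fails with probability at most $we^{-K}\le0.1$.

Let $\varrho=\sqrt{200wR}+\sqrt{20Kw}$. Applying group privacy for each fixed pair $(x,x^\theta)$ gives
$$\Pr\bigl[\|M(x)-c(x)-\sigma\psi(\theta)\|\le\varrho\bigr]\ge0.7e^{-10K\epsilon}=0.7e^{-dw/48}. \tag{10}$$

**(3) Packing.** By the Gilbert–Varshamov bound, there are at least $e^{wd'/8}\ge e^{dw/24}$ patterns $\theta$ at pairwise Hamming distance at least $wd'/4$. The points $\sigma\psi(\theta)$ then have pairwise squared distance at least $2\sigma^2wd'$.

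The law of $M(x)-c(x)$ does not depend on $\theta$, and the probabilities in (10) sum to more than 1. So two of the balls meet, and $4\varrho^2\ge2\sigma^2wd'$. It follows that
$$200R+20K\ge\frac{\sigma^2d'}4\ge\frac{K^2\lambda}{12dw}=\frac{K\lambda}{5760\,\epsilon}.$$
For large $\lambda$, the term $20K$ is at most half of the right side. Hence $R=\Omega(K\lambda/\epsilon)=\Omega(dw\lambda/\epsilon^2)$. ∎

Theorems 4.2, 5.1 and 5.2 give every entry of Table 1. In its first two rows, the class sizes ensure that $H_2=\lfloor\max_gdw_g^2/\epsilon_g^2\rfloor\le n/2$.

## 6 Conclusion

For independent reports and sufficiently large populations, the error of budget division is governed by the ratios $\epsilon_i/w_i$. The optimal error is governed by $\epsilon_i/\sqrt{w_i}$, up to logarithms. For a common requirement with $n\ge(dw/\epsilon)^3$, the best budget-division method can be improved by a factor of $\Theta(\max\{1,w/\log n\})$ and no more.

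The results have three limitations.

- For arbitrary requirements, our bounds differ by $O(\log^2n)$. One logarithm is unavoidable in any bound stated through $H_1$, since both $\Theta(H_1)$ and $\Theta(H_1\log n)$ occur.
- The accuracy guarantee does not cover reports that are correlated in time beyond the trend, although the privacy guarantee does.
- We do not know whether a polynomial-time mechanism attains these rates.
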